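# Tight Convergence Rates for Prediction Loss Guided Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning trains a predictor for the quality of the decisions it induces. Jeon et al. (2025) stabilize this training by mixing the normalized prediction and decision gradients and scaling the result by the geometric mean of their norms. Their convergence theorem covers only constant guidance ($\kappa=0$), and its proof bounds the standard Pareto residual at a rate slower than $T^{-1/4}$. We determine the worst-case rate of their unmodified update. For smooth losses with bounded gradients, the best predetermined step sizes give $\Theta(T^{-1/3})$ when $\kappa=0$ and $\Theta(T^{-2/5})$ when the guidance decays ($\kappa>0$). Both rates follow from one formula that covers every nonincreasing guidance schedule. Without a gradient bound, the rate is $\Theta(T^{-1/3})$ for every $\kappa\ge0$. With bounded gradients and step sizes that cannot depend on the horizon, the optimal exponents are $1/4$ and $3/8$. The lower bounds hold in dimension two and against all positive step size sequences.

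## 1 Introduction

Many decisions are made by solving an optimization problem whose parameters have been forecast:
$$z^*(\hat y)=\arg\min_{z\in\mathcal Z}f(z,\hat y),\qquad \hat y=\mathcal M_x(\xi).$$
Here $\xi$ is a feature vector and $x$ holds the weights of the predictor. Prediction-focused learning fits $x$ to a forecasting error $\mathcal L_{pred}$. Decision-focused learning (DFL) fits it to the cost $\mathcal L_{dec}$ of the resulting decision. The second loss is the one that matters, but the first is usually easier to optimize.

Jeon et al. (2025) use both. Their update starts near the bisector of the two gradients and turns toward the decision gradient at a speed set by a parameter $\kappa$. Their Theorem 3.4 states convergence to Pareto stationarity for $\kappa=0$, where the update never turns.

That theorem leaves three gaps. First, it says nothing about $\kappa>0$. Second, its proof assumes that the geometric mean of the gradient norms stays bounded, and it reaches stationarity only along a subsequence. Third, its rate concerns a quantity that is quadratic in the gradients. For the usual Pareto residual the proof gives an exponent below $1/4$, and no matching lower bound is given.

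We address all three without changing the update. Our contributions are as follows.

- We find the optimal worst-case rate for every nonincreasing guidance schedule. It is $\Theta(T^{-1/3})$ for $\kappa=0$ and $\Theta(T^{-2/5})$ for $\kappa>0$, so decaying the guidance improves the exponent.
- We prove the bound $3\sqrt{M\Delta}\,T^{-1/3}$ for every $\kappa\ge0$ from smoothness $M$ and the initial gap $\Delta$ alone. Its order is optimal under these assumptions.
- We show that horizon-free step sizes have optimal exponents $1/4$ for $\kappa=0$ and $3/8$ for $\kappa>0$.
- We prove that the residual tends to zero along the whole sequence.
- For $\kappa=0$, we extend the $T^{-1/3}$ rate to nonsmooth decision losses and surrogate gradients.

## 2 Related Works

**Decision-Focused Learning.** Decision gradients can be obtained by differentiating through a solver (Donti et al. 2017; Wilder et al. 2019) or from a surrogate loss (Elmachtoub and Grigas 2022). The update studied here and its non-conflict property are due to Jeon et al. (2025), which is the closest earlier work. Wang and Chen (2026) extend the approach with a fairness objective. We know of no earlier tight rate for this update.

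**Gradient Perturbing Methods.** Multiple gradient descent (Désidéri 2012) drives the Pareto residual to zero at rate $O(T^{-1/2})$ (Fliege et al. 2019). This order is optimal for smooth nonconvex problems (Sampaio 2025). Hu et al. (2026) obtain it for every non-conflicting vector in the convex hull of the gradients. Yoon et al. (2026) and Zhao (2026) analyze suitably rescaled Chebyshev-center and Nash directions.

These results do not cover geometric-mean scaling with predetermined step sizes. Under that scaling the update need not lie in the convex hull, and it stays long when the gradients nearly cancel. For $\kappa>0$ it can also conflict with the prediction gradient. Our lower bounds show that the rate $T^{-1/2}$ does not carry over.

**Lower Bounds for Step Size Schedules.** For gradient descent on one convex function, recent work gives lower bounds over all schedules, with and without a known horizon (Kornowski and Shamir 2026; Ma and Chen 2026; Tsai et al. 2026; Ye and Liu 2026). We ask the same questions about the guided update. Like Cartis et al. (2010) and Drori and Shamir (2020), we prescribe a slow trajectory and then interpolate it. The new ingredient is a pair of gradients that changes the step length while holding the Pareto residual fixed.

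## 3 Methodology

We first fix the setting and record the geometry of one step. We then choose the step sizes and state the results.

### 3.1 Problem Settings

At the iterate $x_k$, let $a_k=\|\nabla\mathcal L_{pred}(x_k)\|$ and $b_k=\|\nabla\mathcal L_{dec}(x_k)\|$. Let $u^k_{pred}$ and $u^k_{dec}$ be the unit gradients, and let $\phi_k$ be the angle between them. The full-batch update of Jeon et al. is
$$x_{k+1}=x_k-\eta_km_kd_k,\qquad m_k=\sqrt{a_kb_k},\qquad d_k=\frac{\alpha_ku^k_{pred}+u^k_{dec}}{\|\alpha_ku^k_{pred}+u^k_{dec}\|}.\tag{1}$$
The formula can be undefined only at a Pareto stationary point. When it is undefined, we set $d_k=0$.

The step sizes $\eta=(\eta_k)$ are positive and *predetermined*, meaning that they do not depend on the observed gradients. A *guidance schedule* is any nonincreasing sequence $(\alpha_k)$ in $[0,1]$. Statements that mention $\kappa$ refer to the schedule of Jeon et al.,
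$$\alpha_k=(1+e^{k-c})^{-\kappa},\qquad \kappa\ge0.$$
For $\kappa>0$, let $k_0\ge1$ be an index with $\alpha_{k_0}\le1/2$.

**Definition 3.1 (Worst-Case Residual).** The Pareto residual at $x_k$ is
$$\omega_k=\min_{t\in[0,1]}\|t\nabla\mathcal L_{pred}(x_k)+(1-t)\nabla\mathcal L_{dec}(x_k)\|.$$
Let $M,\Delta>0$ and $G\in(0,\infty]$. The class $\mathcal F(M,\Delta,G)$ consists of all pairs of losses on a Euclidean space, together with a starting point, such that each loss $\mathcal L_i$ has an $M$-Lipschitz gradient and satisfies
$$\mathcal L_i(x_0)-\inf\mathcal L_i\le\Delta,\qquad \sup_x\|\nabla\mathcal L_i(x)\|\le G.$$
For a given guidance schedule and $T\ge1$, put
$$E_T(\eta;G)=\sup_{\mathcal F(M,\Delta,G)}\ \min_{0\le k\le T}\omega_k,\qquad E_T^*(G)=\inf_\eta E_T(\eta;G).$$

Jeon et al. measure progress by $m_k\psi_k$, where $\psi_k=(a_k+b_k)\cos(\phi_k/2)$. This quantity is at least $2\omega_k^2$, with equality when the gradients coincide. Their stated rate $O(T^{-1/2})$ therefore gives $O(T^{-1/4})$ for the residual. Their proof takes $\eta_k\propto(k+1)^{-p}$ with $1/2<p<1$, and for the residual it yields the slower rate $O(T^{-(1-p)/2})$.

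### 3.2 Geometric Observation on $\nabla\mathcal L_{pred}$ and $\nabla\mathcal L_{dec}$

Write
$$s_k=\sqrt{1-\alpha_k^2},\qquad D_k=\langle\nabla\mathcal L_{dec}(x_k),d_k\rangle,\qquad \ell_k=\|x_{k+1}-x_k\|.$$
The non-conflict property of Jeon et al. says that $D_k\ge0$. We need a quantitative form.

**Proposition 3.2 (Alignment).** Whenever the formula for $d_k$ is defined,
$$\omega_k\le m_k\cos\frac{\phi_k}2,\qquad D_k\ge\max\Big\{\frac{\omega_k}2,\ s_kb_k\Big\},\qquad -\omega_k\langle u^k_{pred},d_k\rangle\le s_kD_k.$$

The term $s_kb_k$ is the benefit of decaying guidance: the decision loss has a definite slope even when the gradients are nearly opposite. The price is that the prediction loss may rise. The last inequality limits that rise.

### 3.3 Step Sizes Matched to the Guidance

For $\delta>0$, define
$$h_k(\delta)=\sqrt{\delta\max\{\delta,s_k\}}.$$
To reach accuracy $\varepsilon$ under a gradient bound $G$, we use
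$$\eta_k=\frac{h_k(\varepsilon/G)}{2M}.\tag{2}$$
These steps grow as the guidance decays, from order $\varepsilon$ at the bisector to order $\sqrt\varepsilon$. They decrease the decision loss at every iterate whose residual exceeds $\varepsilon$.

### 3.4 Theoretical Analysis

Our main theorem shows that (2) is optimal up to a constant factor. The proofs are in Appendix A.

**Theorem 3.3 (Optimal Rate for Every Guidance Schedule).** Fix a guidance schedule and $G<\infty$. Let
$$N_T=\sum_{k<T}(1-\alpha_k^2)^{1/4},\qquad R_T=\min\Big\{G,\ \Big(\frac{M\Delta G}{T}\Big)^{1/3},\ \Big(\frac{M\Delta\sqrt G}{N_T}\Big)^{2/5}\Big\},$$
where the last entry is $\infty$ if $N_T=0$.

(a) The steps (2) with $\varepsilon=3R_T$ satisfy $E_T(\eta;G)\le3R_T$.

(b) If $G^2\le2M\Delta$, then every positive step size sequence satisfies $E_T(\eta;G)\ge c_0R_T$, where $c_0>0$ is an absolute constant.

The threshold in (b) is natural, since smoothness already bounds both initial gradient norms by $\sqrt{2M\Delta}$.

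**Corollary 3.4.** Fix $M$, $\Delta$ and any $G<\infty$.

(i) $E_T^*(G)=\Theta(T^{-1/3})$ if $\kappa=0$, and $E_T^*(G)=\Theta(T^{-2/5})$ if $\kappa>0$.

(ii) Let $\kappa=0$. Replace $\nabla\mathcal L_{dec}(x_k)$, both in (1) and in $\omega_k$, by arbitrary vectors of norm at most $G$. Then the bound of Theorem 3.3(a) holds with no assumption on $\mathcal L_{dec}$.

(iii) Suppose also that $\sup\mathcal L_{dec}-\inf\mathcal L_{dec}\le\Delta$. Then the upper bounds in (i) are attained without knowing $T$, by $\eta_k=(k+1)^{-1/3}/M$ and $\eta_k=(k+1)^{-1/5}/M$ respectively.

Part (ii) covers subgradients of a Lipschitz decision loss. It also covers bounded surrogate gradients, a case that Jeon et al. leave open. Stationarity is then measured for the vectors actually used.

Next we remove the gradient bound.

**Theorem 3.5 (Smoothness Alone).** For every guidance schedule, the constant step $\eta_k=3/(5MT^{1/3})$ gives
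$$E_T(\eta;\infty)\le3\sqrt{M\Delta}\,T^{-1/3}.$$
Conversely, $E_T^*(\infty)\ge c_1\sqrt{M\Delta}\,T^{-1/3}$ with an absolute constant $c_1>0$. This lower bound holds for all $T\ge1$ if $\kappa=0$, and for all $T\ge k_0^{3/2}$ if $\kappa>0$.

We now consider one infinite step size sequence that must serve every horizon. Without the boundedness in Corollary 3.4(iii), this has a polynomial cost.

**Theorem 3.6 (Horizon-Free Step Sizes).** Let $G<\infty$. Put $\gamma_*=1/4$ if $\kappa=0$ and $\gamma_*=3/8$ if $\kappa>0$.

(a) The steps $\eta_k=(k+1)^{2\gamma_*-1}/M$ give $E_T(\eta;G)=O(T^{-\gamma_*}\sqrt{\log T})$.

(b) For every positive sequence $\eta$ and every $\gamma>\gamma_*$, we have $\limsup_{T\to\infty}T^\gamma E_T(\eta;G)=\infty$.

(c) If $\sum_k\eta_k^2<\infty$, then $T^{1/4}E_T(\eta;G)\to\infty$.

By (c), no step size sequence allowed in the theorem of Jeon et al. gives $\min_{k\le T}m_k\psi_k=O(T^{-1/2})$ uniformly over the class. The asymptotic conclusion of their proof, on the other hand, can be strengthened.

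**Theorem 3.7 (Convergence of the Whole Sequence).** Consider losses in $\mathcal F(M,\Delta,G)$ and steps with $\sum_k\eta_k=\infty$. Assume one of the following:

- $\kappa=0$ and $\sum_k\eta_k^2<\infty$, with $G=\infty$ allowed;
- $\kappa>0$, $G<\infty$ and $\sum_k\eta_k^4<\infty$.

Then $\omega_k\to0$. In particular, every accumulation point of $(x_k)$ is Pareto stationary.

## 4 Comparison of Results

Table 1 collects the rates for the residual of update (1).

| Setting | $\kappa=0$ | $\kappa>0$ |
|---|---|---|
| Proof of Jeon et al. ($m_k$ bounded, $1/2<p<1$) | $O(T^{-(1-p)/2})$ | none |
| Known horizon, bounded gradients | $\Theta(T^{-1/3})$ | $\Theta(T^{-2/5})$ |
| Known horizon, no gradient bound | $\Theta(T^{-1/3})$ | $\Theta(T^{-1/3})$ |
| Horizon-free, bounded gradients | optimal exponent $1/4$ | optimal exponent $3/8$ |

*Table 1: Worst-case rates with predetermined step sizes. The last three rows are proved here.*

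The earlier analysis needs more than order $\varepsilon^{-4}$ iterations to guarantee residual $\varepsilon$. With a known horizon, the true order is $\varepsilon^{-3}$. It falls to $\varepsilon^{-5/2}$ when the guidance decays and the gradients are bounded, and neither condition suffices alone.

These rates remain slower than the $T^{-1/2}$ of multiple gradient descent. The cause is the scaling $m_k$. The gradient-dependent step $\eta_k=D_k/(Mm_k)$ cancels that scaling and gives $T^{-1/2}$ along the same direction. This follows from Proposition 3.2 and the alignment argument of Hu et al. (2026, Theorem 1). Theorem 3.3(b) shows that no predetermined schedule has this effect.

## 5 Conclusion

We determined the worst-case convergence rate of prediction loss guided DFL with predetermined step sizes. The result gives a theoretical reason to decay the guidance, and it shows that the step size should grow as the guidance decays.

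The analysis has two limitations. It treats deterministic updates, whereas the experiments of Jeon et al. use Adam. Also, in the horizon-free case we identify the exponents but not the subpolynomial factors.

## Appendix A. Proofs for Theorems

### A.1 Proof of Proposition 3.2

Drop the index $k$. Put $w=\alpha u_{pred}+u_{dec}$, $P=\langle u_{pred},d\rangle$ and $Q=\langle u_{dec},d\rangle$, so that $D=bQ$. We have
$$Q-P=\frac{(1-\alpha)(1-\cos\phi)}{\|w\|}\ge0,\qquad Q+P=\frac{(1+\alpha)(1+\cos\phi)}{\|w\|}\ge0,$$
and hence $|P|\le Q$. The components orthogonal to $d$ satisfy $u_{dec}^\perp=-\alpha u_{pred}^\perp$. Thus $1-Q^2\le\alpha^2$, which gives $D\ge sb$. The same relation gives
$$\cos\phi=PQ-\sqrt{1-P^2}\sqrt{1-Q^2}\le2Q^2-1,$$
so $Q\ge\cos(\phi/2)$. Taking $t=b/(a+b)$ in the definition of $\omega$ yields
$$\omega\le\frac{2ab}{a+b}\cos\frac\phi2\le\min\Big\{m\cos\frac\phi2,\ 2D\Big\}.$$

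The last claim is trivial if $P\ge0$. If $P<0$, then $\cos\phi<-\alpha\le0$, so $\sin\phi\le s$. Since $\phi>\pi/2$, the residual is the altitude from the origin in the triangle spanned by the gradients:
$$\omega=\frac{ab\sin\phi}{\|\nabla\mathcal L_{pred}-\nabla\mathcal L_{dec}\|}\le b\sin\phi\le bs.$$
Therefore $-\omega P\le bsQ=sD$. ∎

The proposition and smoothness give the following bounds, which also hold when $d_k=0$:
$$\mathcal L_{dec}(x_{k+1})\le\mathcal L_{dec}(x_k)-\ell_kD_k+\tfrac M2\ell_k^2,\qquad \ell_kD_k\ge\tfrac12\ell_k\omega_k\ge\tfrac12\eta_k\omega_k^2.\tag{3}$$
Call step $k$ *safe* if $M\ell_k\le D_k$. A safe step lowers $\mathcal L_{dec}$ by at least $\ell_kD_k/2$. So if the first $n$ steps are safe, then
$$\sum_{k<n}\ell_kD_k\le2\Delta,\qquad\sum_{k<n}\eta_k\omega_k^2\le4\Delta.\tag{4}$$

### A.2 Construction of Hard Instances

All the lower bounds use the following construction. Fix $\delta\in(0,1]$ and positive step sizes. Starting from $x_0=0\in\mathbb R^2$, run (1) with the prescribed vectors
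$$g_k^{pred}=(-\delta,-q_k),\qquad g_k^{dec}=(-\delta,r_k),\qquad q_k,r_k\ge0,\quad 0\le k\le T,$$
in place of gradients. Their residual is exactly $\delta$. Write
$$S_k=\sum_{j<k}\eta_j,\qquad L_k=\sum_{j<k}\ell_j.$$
The direction $d_k=(d_k^{(1)},d_k^{(2)})$ is the normalization of
$$\Big(-\frac{\alpha_k\delta}{a_k}-\frac\delta{b_k},\ \ \frac{r_k}{b_k}-\frac{\alpha_kq_k}{a_k}\Big).\tag{5}$$
Call the run *admissible* if, for all $k<T$,
$$d_k^{(2)}\ge0,\qquad|q_{k+1}-q_k|\le\ell_k,\qquad|r_{k+1}-r_k|\le\ell_k.$$
The first condition is automatic when $r_k=q_k$.

For either sequence $g_k$ of prescribed vectors, we prescribe function values by
$$v_0=0,\qquad v_{k+1}=v_k-\ell_k\langle g_k,d_k\rangle+49\,\varphi(\ell_k),\tag{6}$$
where $\varphi$ is specified below. We say that $F$ *interpolates* the data if $F(x_k)=v_k$ and $\nabla F(x_k)=g_k$ for all $k\le T$. Once both sequences are interpolated, the prescribed run is the actual run of (1) on the two interpolants.

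**Lemma A.1 (Interpolation).** Consider an admissible run.

(a) If $\varphi(\ell)=\ell^2$, there is an interpolant with a $500$-Lipschitz gradient and $\inf F=\min_k(v_k-\|g_k\|^2/1000)$.

(b) If $\varphi(\ell)=\min\{\ell^2,\ell\}$ and all $\|g_k\|\le2$, there is an interpolant with a $C'$-Lipschitz gradient, $\|\nabla F\|\le C'$ and $\inf F\ge\min_kv_k-C'$. Here $C'$ is an absolute constant.

*Proof.* All steps are nonzero and lie in one quadrant. Hence $\Lambda:=|L_i-L_j|\le\sqrt2\|x_i-x_j\|$. Admissibility gives $\|g_k-g_j\|\le\Lambda$ for every $k$ between $i$ and $j$. Summing (6) between these indices gives
$$\|g_i-g_j\|\le\sqrt2\|x_i-x_j\|,\qquad|v_i-v_j-\langle g_j,x_i-x_j\rangle|\le50\Lambda^2\le100\|x_i-x_j\|^2.\tag{7}$$

(a) We use Theorem 7 of Drori and Shamir (2020), also stated as Theorem 1 of Abbaszadehpeivasti et al. (2021). Suppose finite data satisfy, for all $i,j$,
$$\frac{\|g_i-g_j\|^2}{2K}-\frac K4\Big\|x_i-x_j-\frac{g_i-g_j}K\Big\|^2\le v_i-v_j-\langle g_j,x_i-x_j\rangle.$$
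Then they have an interpolant with a $K$-Lipschitz gradient and minimum value $\min_k(v_k-\|g_k\|^2/(2K))$. For $K=500$, the left side is at most $(0.001+0.71-125)\|x_i-x_j\|^2$. So (7) implies the condition.

(b) We use Whitney's extension theorem (Stein 1970, Chapter VI, Theorem 4, with $\gamma=2$). Suppose data $(\tilde v_k,\tilde g_k)$ at points $x_k\in\mathbb R^2$ satisfy $|\tilde v_k|\le K$, $\|\tilde g_k\|\le K$ and
$$\|\tilde g_i-\tilde g_j\|\le K\|x_i-x_j\|,\qquad|\tilde v_i-\tilde v_j-\langle\tilde g_j,x_i-x_j\rangle|\le K\|x_i-x_j\|^2.$$
Then they have an interpolant whose values, gradient norm and gradient Lipschitz constant are bounded by an absolute multiple of $K$.

By (6), $|v_i-v_j|\le51\Lambda\le73\|x_i-x_j\|$. Therefore
$$H(x)=\min_k\big(v_k+73\|x-x_k\|\big)$$
is $73$-Lipschitz, equals $v_k$ at $x_k$, and is at least $\min_kv_k$. Let $F_0$ be the convolution of $H$ with a fixed smooth probability density supported in the unit ball. Then $F_0\ge\min_kv_k$, $|F_0-H|\le73$ and $\|\nabla F_0\|\le73$. Moreover, $\nabla F_0$ has an absolute Lipschitz constant.

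By (7), the data $(v_k-F_0(x_k),\,g_k-\nabla F_0(x_k))$ satisfy Whitney's conditions with an absolute $K$. Adding their interpolant to $F_0$ proves the claim. ∎

The next lemma uses two configurations. When $q_k=r_k=0$, the steps are short and the losses fall slowly. When $q_k=1$, the residual is unchanged but the steps are long, so step sizes above $h_k(\delta)$ allow both losses to rise.

**Lemma A.2 (Switching Construction).** Put $h_k=h_k(\delta)$ and $W_i=\sum_{k<i}(\eta_k/h_k-1)$. Let $0\le\tau\le n\le T$ satisfy $W_i\ge W_\tau$ for all $\tau\le i\le n$. Set
$$\Gamma=1+\delta^2S_\tau+\delta^2\big(S_T-S_n-W_n+W_\tau\big)_+.$$
There is a planar instance in $\mathcal F(C,C\Gamma,C)$ on which $\omega_k=\delta$ for all $k\le T$. Here $C\ge1$ is an absolute constant.

*Proof.* Let $\sigma_k=\max\{\delta,s_k\}$ and $\rho_k=\delta/\sigma_k$. The sequence $\rho_k$ is nonincreasing and lies in $[\delta,1]$.

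*The run.* For $k\le\tau$, take
$$q_k=r_k=\min\{1,(L_k-\theta)_+\},$$
where $\theta$ is a real parameter. This defines the run recursively up to time $\tau$, and $L_\tau-\theta$ is continuous in $\theta$. At $\theta=-1$ it is at least $1$. At $\theta=\delta S_\tau$ all the $q_k$ vanish, so it equals $0$. Choose $\theta$ with $L_\tau-\theta=1$. Then $q_\tau=r_\tau=1$.

For $k\ge\tau$, set $y_\tau=1$, $y_{k+1}=\max\{\rho_{k+1},y_k-\ell_k\}$ and
$$q_k=\begin{cases}1,&\tau\le k\le n,\\(1-L_k+L_n)_+,&k\ge n,\end{cases}\qquad r_k=\min\{q_k,y_k\}.$$
We have $y_k\ge\rho_k$ and $0\le y_k-y_{k+1}\le\ell_k$. So $q_k$ and $r_k$ change by at most $\ell_k$ in each step.

If $r_k\ne q_k$, then $\rho_k\le r_k<1$. Hence $\sigma_k=s_k$ and $b_k\ge\delta/s_k$, which gives $r_k^2/b_k^2=1-\delta^2/b_k^2\ge\alpha_k^2$. By (5), $d_k^{(2)}\ge0$. The run is therefore admissible, and all prescribed vectors have norm at most $2$.

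Use $\varphi(\ell)=\min\{\ell^2,\ell\}$ in (6). We bound the increments of both value sequences from below.

*Steps with $q_k=0$.* Here $r_k=0$ and $\ell_k=\delta\eta_k$. The increment is at least $-\delta^2\eta_k$.

*Steps with $q_k>0$ and $k\notin[\tau,n)$.* Those with $k<\tau$ have total length at most $1$. Among those with $k\ge n$, a step of length at least $1$ has a nonnegative increment, and the others have total length at most $2$. So the negative increments of these steps total at most $6$ in absolute value.

*Steps with $\tau\le k<n$.* Here $q_k=1$ and $r_k=y_k$. We claim that
$$v_{k+1}-v_k\ge\delta\ell_k-\delta^2-2(y_k-y_{k+1}).\tag{8}$$
Since $49\varphi(\ell)+\delta^2\ge14\delta\ell$ for all $\ell\ge0$, the claim holds whenever $\langle g_k,d_k\rangle\le13\delta$. This covers the prediction values, because $d_k^{(2)}\ge0$ gives $\langle g_k^{pred},d_k\rangle\le\delta$. For the decision values there are two cases.

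First suppose $r_k\le2\rho_k$. Then $b_k\le3\rho_k$. Since $a_k^2=1+\delta^2$,
$$1-\frac{\alpha_k}{a_k}\le1-\frac{\alpha_k^2}{a_k^2}\le\delta^2+s_k^2\le2\sigma_k^2.$$
The vector (5) has norm at least $\delta/b_k$, so $d_k^{(2)}\le6\rho_k\sigma_k^2/\delta$. Hence
$$\langle g_k^{dec},d_k\rangle\le\delta+12\rho_k^2\sigma_k^2/\delta=13\delta.$$

Now suppose $r_k>2\rho_k$. Then $r_k>2\delta$, so $\langle g_k^{dec},d_k\rangle\le\delta+r_k\le2r_k-\delta$. The increment is therefore at least
$$\delta\ell_k-2r_k\ell_k+49\varphi(\ell_k).$$
If $\ell_k\ge r_k/2$, then $\varphi(\ell_k)\ge r_k\ell_k/2$, and (8) follows. If $\ell_k<r_k/2$, then $y_k-\ell_k>\rho_k\ge\rho_{k+1}$. Thus $y_k-y_{k+1}=\ell_k\ge r_k\ell_k$, and (8) follows again.

*Summation.* For $\tau\le k<n$ we have $m_k\ge\sqrt{\rho_k}=\delta/h_k$. Hence $\delta\ell_k-\delta^2\ge\delta^2(\eta_k/h_k-1)$, and (8) gives
$$v_i-v_\tau\ge\delta^2(W_i-W_\tau)-2\qquad(\tau\le i\le n).$$
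Combining the three kinds of steps yields
$$\min_kv_k\ge-8-\delta^2S_\tau-\delta^2(S_T-S_n-W_n+W_\tau)_+.$$
Lemma A.1(b) completes the proof. ∎

**Rescaling.** Suppose losses $F_i$ were constructed for the steps $\mu\eta_k$. For $\lambda>0$, set
$$\mathcal L_i(x)=\frac{\lambda^2}{\mu}F_i\Big(\frac{\mu x}\lambda\Big).$$
The map $x\mapsto\mu x/\lambda$ sends the run on $\mathcal L_i$ with steps $\eta_k$ to the constructed run. Gradients and residuals are multiplied by $\lambda$, the smoothness constant by $\mu$, and the gap by $\lambda^2/\mu$. With $\mu=M/C$, Lemma A.2 therefore gives
$$E_T(\eta;G)\ge\frac\delta C\min\big\{G,\sqrt{M\Delta/\Gamma}\big\}.\tag{9}$$
In the lower bound proofs below, $S_i$, $W_i$ and $\Gamma$ always refer to the rescaled steps $\mu\eta_k$.

### A.3 Proof of Theorem 3.3

(a) If $R_T=G$, the claim follows from $\omega_0\le G$. Otherwise put $\delta=\varepsilon/G$ and suppose $\omega_k>\varepsilon$ for all $k<T$. Proposition 3.2 and $a_k,b_k\le G$ give
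$$2D_k\ge\delta a_k,\qquad2D_k\ge\max\{\delta,s_k\}\,b_k.$$
Multiplying these and taking square roots gives $2D_k\ge h_k(\delta)m_k$. So any step with $\eta_k\le h_k(\delta)/(2M)$ is safe. By (4),
$$8M\Delta\ge\varepsilon^2\sum_{k<T}h_k(\delta)\ge\max\Big\{\frac{\varepsilon^3T}G,\ \frac{\varepsilon^{5/2}N_T}{\sqrt G}\Big\}\ge3^{5/2}M\Delta.$$
This is a contradiction.

(b) Apply Lemma A.2 with $\delta=R_T/G$ and $n=T$, and let $\tau$ minimize $W_i$ over $0\le i\le T$. The sequence $h_k$ is nondecreasing. With $h_{-1}=0$, summation by parts gives
$$S_\tau-\sum_{k<\tau}h_k=\sum_{j<\tau}(h_j-h_{j-1})(W_\tau-W_j)\le0.$$
Since $h_k\le\delta+\sqrt{\delta s_k}$, we obtain
$$\Gamma=1+\delta^2S_\tau\le1+\delta^3T+\delta^{5/2}N_T\le1+\frac{2M\Delta}{G^2}\le\frac{4M\Delta}{G^2}.$$
Now (9) gives $E_T(\eta;G)\ge R_T/(2C)$. ∎

### A.4 Proof of Corollary 3.4

(i) We have $N_T=0$ for $\kappa=0$ and $N_T/T\to1$ for $\kappa>0$. The upper bounds follow from Theorem 3.3(a). For the lower bounds, apply Theorem 3.3(b) to the subclass with gradient bound $\min\{G,\sqrt{2M\Delta}\}$.

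(ii) The proof of Theorem 3.3(a) uses nothing about the prediction gradient except its norm bound. For $\kappa=0$ the update and the residual are symmetric in the two vectors, so their roles can be exchanged.

(iii) Take $\varepsilon=KT^{-1/3}$ if $\kappa=0$, and $\varepsilon=KT^{-2/5}$ if $\kappa>0$. For a large enough constant $K$ and all large $T$, the stated steps satisfy
$$\eta_k\le\frac{h_k(\varepsilon/G)}{2M}\quad(T/2\le k<T),\qquad\varepsilon^2\sum_{T/2\le k<T}\eta_k>4\Delta.$$
The decision gap at the start of this window is at most $\Delta$. If all residuals in the window exceeded $\varepsilon$, all its steps would be safe. This contradicts (4) applied to the window. ∎

### A.5 Proof of Theorem 3.5

**Upper bound.** Put $B=\sqrt{M\Delta}$ and $\varepsilon=3BT^{-1/3}$, so that $\eta_k=\varepsilon/(5MB)$. Suppose $\omega_k>\varepsilon$ for all $k<T$. We show by induction that every step is safe. We use the standard inequality
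$$\|\nabla\mathcal L_i\|^2\le2M(\mathcal L_i-\inf\mathcal L_i).\tag{10}$$

Assume that the steps before $k$ are safe. Then $\mathcal L_{dec}$ has not increased, so $b_k\le\sqrt2B$. Let $A=\max_{j\le k}a_j$. For $j<k$, Proposition 3.2 and $s_j\le s_k$ give
$$\mathcal L_{pred}(x_{j+1})-\mathcal L_{pred}(x_j)\le-\ell_ja_j\langle u^j_{pred},d_j\rangle+\tfrac M2\ell_j^2\le\Big(\frac{As_k}\varepsilon+\frac12\Big)\ell_jD_j.$$
By (4), the prediction gap is at most $2\Delta+2\Delta As_k/\varepsilon$ at every iterate up to $k$. By (10), $A^2\le4B^2+4B^2As_k/\varepsilon$. Hence $A\le2B+4B^2s_k/\varepsilon$.

Using $s_kb_k\le D_k$ and $1\le2D_k/\varepsilon$, we get
$$m_k^2\le Ab_k\le2\sqrt2B^2+\frac{4B^2D_k}\varepsilon\le(8\sqrt2+8)\frac{B^2D_k^2}{\varepsilon^2}\le\frac{25B^2D_k^2}{\varepsilon^2}.$$
Thus $M\ell_k\le D_k$, which closes the induction. Finally, $\sum_{k<T}\eta_k\omega_k^2>27\Delta/5$, contradicting (4).

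**Lower bound.** For $\kappa=0$, use Theorem 3.3(b) with $G=\sqrt{M\Delta}$.

Let $\kappa>0$. Put $\mu=M/500$ and $\delta=T^{-1/3}$, so that $k_0\delta^2\le1$. For a parameter $\theta\ge\delta S_{k_0}$, use the construction of Section A.2 with
$$q_k=\min\{1/\delta,(L_k-\theta)_+\},\qquad r_k=\min\{q_k,\delta\},\qquad\varphi(\ell)=\ell^2.$$
Then $q_k=0$ for $k\le k_0$. If $q_k\le\delta$, then $r_k=q_k$. If $q_k>\delta$, then $\alpha_k\le1/2$ and $r_k/b_k=1/\sqrt2$, so
$$d_k^{(2)}\ge\frac{1/\sqrt2-1/2}{3/2}>\frac18.$$
The run is therefore admissible, and $q_k(d_k^{(2)}-1/8)\ge-\delta/8$ in all cases.

Let $w_k$ denote either $v_k^{dec}$ or $v_k^{pred}-q_k^2/16$. Both start at $0$ and satisfy
$$w_{k+1}-w_k\ge48\ell_k^2-2\delta\ell_k\ge\max\{-2\delta\ell_k,\ \delta\ell_k-\delta^2\}.\tag{11}$$
For the decision values, the first inequality follows from $\|g_k^{dec}\|\le2\delta$. For the prediction values, it follows from
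$$-\langle g_k^{pred},d_k\rangle\ge-\delta+q_kd_k^{(2)},\qquad q_{k+1}^2-q_k^2\le2q_k\ell_k+\ell_k^2.$$

We now choose $\theta$ so that $w_k\ge-8$ for all $k\le T$.

If $S_T-S_{k_0}<\delta^{-2}$, take $\theta=\delta S_T$. Then all $q_k$ vanish. By (11), the first $k_0$ steps lose at most $1$ and the remaining steps lose at most $2$.

Otherwise, let $k_1\le T$ be the first index with $S_{k_1}-S_{k_0}\ge\delta^{-2}$. Let $\tau$ minimize $S_i-\delta i$ over $k_1\le i\le T$. Since $m_k\ge\delta$, the quantity $L_\tau-\theta$ is at least $1/\delta$ at $\theta=\delta S_{k_0}$. It equals $0$ at $\theta=\delta S_\tau$. By continuity, we can choose $\theta$ between these values with $L_\tau-\theta=1/\delta$. Split the steps before $\tau$ into three groups and apply (11).

- The steps with $q_k>0$ have total length at most $1/\delta$. They lose at most $2$.
- The other steps with $k<k_0$ or $k=k_1-1$ lose at most $(k_0+1)\delta^2\le2$.
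- The remaining steps have $m_k=\delta$. Their rescaled step sizes sum to at most $(S_{k_1-1}-S_{k_0})+(S_\tau-S_{k_1})\le\delta^{-2}+\delta T=2\delta^{-2}$. They lose at most $4$.

For $k\ge\tau$ we have $q_k=1/\delta$, and hence $m_k\ge1$. By (11) and the choice of $\tau$,
$$w_i-w_\tau\ge\delta\big[(S_i-\delta i)-(S_\tau-\delta\tau)\big]\ge0\qquad(\tau\le i\le T).$$

Thus $w_k\ge-8$, and so $v_k-\|g_k\|^2/1000\ge-9$ for both losses. Lemma A.1(a) gives an instance in $\mathcal F(500,9,\infty)$. Rescaling with $\lambda=\sqrt{M\Delta}/68$ places it in $\mathcal F(M,\Delta,\infty)$, with residual $\lambda T^{-1/3}$ at every $k\le T$. ∎

### A.6 Proof of Theorem 3.6

(a) For $\kappa=0$, summing (3) gives
$$\sum_{k<T}\eta_k\omega_k^2\le2\Delta+MG^2\sum_{k<T}\eta_k^2=O(\log T).$$
Let $\kappa>0$ and $k\ge k_0$, so that $s_k\ge1/2$. If step $k$ is not safe, then
$$\ell_k^2=\eta_k^2a_kb_k\le2\eta_k^2GD_k\le2\eta_k^2GM\ell_k,$$
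and hence $\ell_k\le2MG\eta_k^2$. Whether or not the step is safe, we therefore have $\tfrac M2\ell_k^2\le\tfrac12\ell_kD_k+2M^3G^2\eta_k^4$. Summing (3) gives
$$\frac14\sum_{k<T}\eta_k\omega_k^2\le\frac12\sum_{k<T}\ell_kD_k\le\Delta+\frac{MG^2}2\sum_{k<k_0}\eta_k^2+2M^3G^2\sum_{k<T}\eta_k^4.\tag{12}$$
For the stated steps this is again $O(\log T)$. In both cases $\sum_{k<T}\eta_k\ge T^{2\gamma_*}/M$, which proves (a).

(b) Let $j=1$ if $\kappa=0$ and $j=2$ if $\kappa>0$. Then, for $\delta\le1$,
$$h_k(\delta)\le\delta^{1/j},\qquad j\cdot2\gamma_*(1-2\gamma_*)=\gamma_*.$$
Take $\delta=T^{-\gamma}$. We show that Lemma A.2 applies with $\Gamma\le2$ for infinitely many $T$. By (9), this gives $\limsup T^\gamma E_T>0$. Since that holds for every $\gamma>\gamma_*$, the limit superior is infinite.

Let $\beta=\liminf_{i\to\infty}\log S_i/\log i\in[0,\infty]$. If $\beta<2\gamma$, then $\delta^2S_T\le1$ for infinitely many $T$, and we take $\tau=n=0$.

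Suppose $\beta\ge2\gamma$. If $\beta\ge1$, put $\nu=1$. If $\beta<1$, then $\beta>2\gamma_*\ge1/2$ implies $j\beta(1-\beta)<\gamma_*<\gamma$. In that case choose $\nu\in(\beta,1)$ with $j\nu(1-\beta)<\gamma$.

In either case there is $\beta'<\min\{\beta,1\}$ with $j\nu(1-\beta')<\gamma$. There is also $c'>0$ with $S_i\ge c'i^{\beta'}$ for all $i\ge1$. Put $n=\lfloor T^\nu\rfloor$. For all large $T$ and all $1\le i\le n$,
$$\frac{W_i}i\ge\frac{S_i}{i\,\delta^{1/j}}-1\ge c'T^{\gamma/j-\nu(1-\beta')}-1\ge1.$$
So $\tau=0$ is allowed, and $W_n\ge n$. If $\nu=1$, then $n=T$ and $\Gamma=1$. If $\nu<1$, then $\nu>\beta$ gives $S_T\le n$ for infinitely many $T$, and again $\Gamma=1$.

(c) Square summability implies $S_T=o(\sqrt T)$, by the Cauchy–Schwarz inequality applied to tails of the sequence. Take $\tau=n=0$ and $\delta=\min\{1,S_T^{-1/2}\}$. Then $\Gamma\le2$ and $T^{1/4}\delta\to\infty$, so (9) proves the claim. ∎

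### A.7 Proof of Theorem 3.7

We first show that $\sum_k\ell_kD_k<\infty$ and $\ell_k\to0$. For $\kappa>0$, this follows from (12) and $\ell_k\le G\eta_k$.

For $\kappa=0$, let $V_k$ be the sum of the two optimality gaps at $x_k$. By (10), $m_k^2\le(a_k^2+b_k^2)/2\le MV_k$. The bisector conflicts with neither gradient, so
$$V_{k+1}\le V_k+M\ell_k^2\le(1+M^2\eta_k^2)V_k.$$
Hence $V_k$ and $m_k$ are bounded, and $\sum_k\ell_k^2<\infty$. Summing (3) gives the claim.

In both cases, (3) now yields $\sum_k\ell_k\omega_k<\infty$ and $\sum_k\eta_k\omega_k^2<\infty$. The second bound implies $\liminf_k\omega_k=0$. We finish with a version of the classical crossing argument (see Bertsekas and Tsitsiklis 2000).

The residual is $M$-Lipschitz in $x$, so $|\omega_{k+1}-\omega_k|\le M\ell_k$. Fix $\varepsilon>0$, put $e_k=(\omega_k-2\varepsilon)_+$, and take $k$ large enough that $M\ell_k\le\varepsilon$. If $\omega_k<\varepsilon$, then $e_k=e_{k+1}=0$. Otherwise $|e_{k+1}-e_k|\le M\ell_k\omega_k/\varepsilon$.

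Thus $(e_k)$ has finite total variation and converges. Its limit is $0$ because $\liminf_k\omega_k=0$. Therefore $\limsup_k\omega_k\le2\varepsilon$ for every $\varepsilon>0$, so $\omega_k\to0$. Continuity of the residual gives the statement about accumulation points. ∎
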